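# A predictor-corrector reduction of separable monotone weighted complementarity problems to linear optimization, and a strongly polynomial algorithm for separable convex quadratic generalized flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the monotone weighted linear complementarity problem $Ax=b$, $s=c+Qx-A^{\mathrm T}y$, $xs=\omega$, $x,s\ge0$, where $Q$ is diagonal and nonnegative. We reduce it to linear optimization problems with bounded variables whose columns are copies of the columns of $A$. The cost of the reduction is bounded independently of the numerical values of the data. For $\omega=0$, a predictor-corrector algorithm finds an exact solution with polynomially many such problems and arithmetic operations. This gives a strongly polynomial algorithm for separable convex quadratic programs with at most two nonzero entries per column, and hence for generalized flows with such costs. For arbitrary $\omega\ge0$ we use the real-number model with square roots. Given a solvable instance, we find a feasible point with $(1-\varepsilon)\omega\le xs\le\omega$ using $\operatorname{poly}(n)\log\log(4/\varepsilon)$ linear optimization problems and operations.

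2020 *Mathematics Subject Classification.* Primary: 90C33; Secondary: 90C20, 90C35.

*Key words and phrases.* Weighted linear complementarity problem, predictor-corrector algorithm, generalized flow, strongly polynomial complexity.

## 1. Introduction

The weighted linear complementarity problem (WLCP) asks for two nonnegative vectors that satisfy linear equations and have a prescribed componentwise product. Potra [14] proposed it as a model for equilibria. His main examples are the Fisher market and quadratic programming with weighted centering, which extends a linear model of Anstreicher [2]. Several markets, including the perfect price discrimination market [9], have constraints that describe flows in a network with gains [19].

Interior-point algorithms (IPAs) are known for monotone and sufficient WLCPs [14, 15]. Chi, Yang and Chen [4] studied a predictor-corrector (PC) IPA for $P_*(\kappa)$-WLCP. The iteration bound stated there is proportional to $\max x^0s^0/\min\omega$, where $(x^0,s^0)$ is the starting point, and it is logarithmic in the accuracy. For unweighted problems, Ma, Végh and Vladu [13] recently improved the dependence on $\kappa$. All these bounds depend on the numerical data. We ask whether this dependence is needed once linear optimization (LO) over the same constraints can be done efficiently.

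For LO, two important classes are solvable in strongly polynomial time. Tardos [17] treated constraint matrices with small integer entries. Dadush, Koh, Natura, Olver and Végh [6, 7] treated matrices with at most two nonzero entries per column, of any size. The latter class is equivalent to minimum-cost generalized flow.

Less is known for nonlinear objectives. Hochbaum and Shanthikumar [12] reduced separable convex optimization to LO, at a cost that depends on the subdeterminants, the range of the variables and the accuracy. The exact algorithm of Granot and Skorin-Kapov [10] has a bound that depends on the quadratic coefficients. Végh [20] gave a strongly polynomial algorithm for separable convex quadratic flows without gains. Cui, Li and Miao [5] extended Tardos's theorem to separable convex quadratic programs. None of these results gives a strongly polynomial bound for arbitrary gains. Table 1 compares the closest results with ours.

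**Table 1.** Parameters in the bound on the number of operations

| Problem | Constraint matrix | Output | Parameters |
|---|---|---|---|
| $P_*(\kappa)$-WLCP [4] | arbitrary | approximate | $n$, $\kappa$, $x^0s^0$, $\omega$, $\log(1/\varepsilon)$ |
| diagonal $Q$, $\omega=0$ [20] | network without gains | exact | $n$ |
| diagonal $Q$, $\omega=0$ [5] | integer | exact | $n$, size of $A$ |
| $Q=0$, $\omega=0$ [6] | two nonzeros per column | exact | $n$ |
| diagonal $Q$, $\omega=0$ (here) | two nonzeros per column | exact | $n$ |
| diagonal $Q$, $\omega\ge0$ (here, with square roots) | two nonzeros per column | approximate | $n$, $\log\log(4/\varepsilon)$ |

Our results concern monotone problems with diagonal $Q$, which we call separable. They are as follows.

1. For $\omega=0$ and every matrix $A$, exact solution reduces in strongly polynomial time to LO over copies of the columns of $A$ (Theorem 3.7).
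2. Separable convex quadratic programs with at most two nonzeros per column are solvable in strongly polynomial time (Corollary 4.5). This is a common generalization of the flow theorems of [20] and [6], and to our knowledge it is new.
3. For arbitrary $\omega\ge0$, relative accuracy $\varepsilon$ in every weight costs $\operatorname{poly}(n)\log\log(4/\varepsilon)$ such LO problems, real arithmetic operations and square roots (Theorem 4.4). The bound does not involve the weights, and no starting point is required.

The predictor extrapolates the diagonal of a Newton system on a logarithmic scale. If it succeeds, the accumulated reduction of the gap is squared. If it fails, the logarithm of one of at most $n$ potentials is halved. A counting argument shows that each event can occur only polynomially often.

Several ingredients come from earlier work. We use the max central path of Allamigeon et al. [1], piecewise linear approximation as in [12], and proximal Newton steps [18]. A different rounding of iterates to points of low complexity appears in [7]. Our counting lemma is a multiplicative analogue of a lemma of Goemans used in the analysis of the discrete Newton method [16]. Its proof uses the familiar fact that rapidly growing numbers satisfy no small polynomial relation, as in the witness theorem of [3].

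Section 2 describes the problem and the algorithm, and Section 3 analyzes the case $\omega=0$. Section 4 treats arbitrary weights and network problems. Section 5 concludes.

Products of vectors such as $xs$ are componentwise. For $q\ge0$ we write $\|x\|_q^2=\sum_jq_jx_j^2$. An algorithm is *strongly polynomial* [11] if it uses a number of operations $+,-,\times,/$ and comparisons that is polynomial in the dimension, and if on rational input all intermediate numbers have polynomial encoding length.

## 2. PC algorithm for the separable WLCP

### 2.1. The separable WLCP and the LO oracle

Let $A\in\mathbb R^{m\times n}$ with $m\le n$ and $n\ge2$. Let $b\in\mathbb R^m$, $c\in\mathbb R^n$ and $q,\omega\in\mathbb R^n_+$. We seek $(x,y,s)$ such that

$$Ax=b,\qquad s=c+qx-A^{\mathrm T}y,\qquad x,s\ge0,\qquad xs=\omega.\tag{1}$$

A triple is *feasible* if it satisfies all conditions except possibly $xs=\omega$. After adding slack columns, (1) includes the $P_*(0)$-WLCP with matrix $\begin{pmatrix}Q&-A^{\mathrm T}\\A&0\end{pmatrix}$, where $Q=\operatorname{diag}(q)$. Put

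$$f(x)=c^{\mathrm T}x+\tfrac12\|x\|_q^2,\qquad \mathcal P=\{x\ge0:Ax=b\},\qquad R=\{j:q_j>0\}.$$

For $\omega=0$, system (1) is the optimality system for minimizing $f$ over $\mathcal P$. It is solvable exactly when $\mathcal P\neq\emptyset$ and $f$ is bounded below on $\mathcal P$ [8].

The *LO oracle for $A$* receives a vector $b'$ and convex piecewise linear functions $\psi_j$, each defined on a closed interval and having polynomially many pieces. It minimizes $\sum_j\psi_j(x_j)$ subject to $Ax=b'$. It returns an optimal solution with a Lagrange multiplier, or reports infeasibility or unboundedness. This is an LO problem with bounds on the variables and one copy of column $j$ for each piece of $\psi_j$.

Define

$$Z=\{j:x_j=0\text{ for all }x\in\mathcal P\},$$

$$U=\{j:h_j>0\text{ for some }h\ge0\text{ with }Ah=0,\ qh=0,\ c^{\mathrm T}h=0\}.$$

With $O(n)$ oracle calls we test whether $\mathcal P\neq\emptyset$, find $Z$, and solve

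$$\min\{c^{\mathrm T}h:Ah=0,\ qh=0,\ h\ge0\}.\tag{2}$$

If $\mathcal P=\emptyset$ or (2) is unbounded, then (1) has no feasible triple. Assume from now on that neither happens. We find $U$ by adding the constraint $h_j=1$ to (2) for each $j$ in turn.

### 2.2. The proximity measure and the max central path

A *complementary point* is a tuple $z=(x,w,y,s)$ with

$$x\in\mathcal P,\qquad s=c+qw-A^{\mathrm T}y\ge0,\qquad xs=0,\qquad w_j=x_j\quad(j\notin R).\tag{3}$$

Its *gap* is $g(z)=\frac12\|x-w\|_q^2$. A complementary point with gap zero solves (1) for $\omega=0$.

A first complementary point is easy to find. The multiplier $y$ of (2) satisfies $(c-A^{\mathrm T}y)_j\ge0$ for $j\notin R$. Choose $w_j$ for $j\in R$ so that $c+qw-A^{\mathrm T}y\ge0$. Then $(c+qw)^{\mathrm T}x$ is bounded below on $\mathcal P$, and minimizing it gives a complementary point $z^\circ$.

For a complementary point $z$, the function

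$$G_z(x')=s^{\mathrm T}x'+\tfrac12\|x'-w\|_q^2$$

differs from $f$ by a constant on $\{x':Ax'=b\}$, and it is nonnegative on $\mathcal P$. So $f$ has a minimum $f^*$ on $\mathcal P$. Fix a complementary point $z^*=(x^*,x^*,y^*,s^*)$ with gap zero.

**Lemma 2.1.** *Let $z$ be a complementary point with gap $g$, and let $Ax'=b$. Then*

$$f(x')-f^*=(s^*)^{\mathrm T}x'+\tfrac12\|x'-x^*\|_q^2,\tag{4}$$

$$f(x')-f^*\le G_z(x')\le f(x')-f^*+g,\tag{5}$$

$$\|x-x^*\|_q^2\le2g,\qquad \sum_jq_j(x_j-x_j^*)(w_j-x_j^*)\le0.\tag{6}$$

*Proof.* We have $G_z(x')=f(x')-f^*+G_z(x^*)$ and $0\le G_z(x^*)\le G_z(x)=g$. This gives (5), and the case $z=z^*$ gives (4). Taking $x'=x$ in both gives the first part of (6). The sum in (6) equals

$$(x-x^*)^{\mathrm T}(s-s^*)=-x^{\mathrm T}s^*-s^{\mathrm T}x^*\le0.\qquad\square$$

For $g>0$, define the level sets and the max central path by

$$\mathcal L(g)=\{x\in\mathcal P:f(x)\le f^*+g\},\qquad X_j(g)=\sup\{x_j:x\in\mathcal L(g)\}.$$

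**Lemma 2.2.** *If $j\in U$, then $s_j^*=0$. If $j\notin Z\cup U$, then $0<X_j(g)<\infty$, both $X_j(g)$ and $g/X_j(g)$ are nondecreasing in $g$, and*

$$x_j^*\le X_j(g),\qquad s_j^*\le g/X_j(g).$$

*Proof.* Every direction $h$ in the definition of $U$ has $(s^*)^{\mathrm T}h=c^{\mathrm T}h=0$. This proves the first claim.

Let $j\notin Z\cup U$. By (4), $\mathcal L(g)$ lies in the polyhedron of all $x\in\mathcal P$ with $(s^*)^{\mathrm T}x\le g$ and $q_i(x_i-x_i^*)^2\le2g$ for all $i$. Its recession directions have $h_j=0$. Hence $X_j(g)<\infty$ and $s_j^*X_j(g)\le g$.

The set $\mathcal L(g)$ contains a neighborhood of $x^*$ in $\mathcal P$, so $X_j(g)>0$ and $X_j(g)\ge x_j^*$. Clearly $X_j$ is nondecreasing. If $x\in\mathcal L(g)$ and $0<\alpha\le1$, then $x^*+\alpha(x-x^*)\in\mathcal L(\alpha g)$. Thus $X_j(\alpha g)\ge\alpha X_j(g)$. $\square$

### 2.3. New PC algorithm

Until the end of Section 3, let $\omega=0$. We delete the columns in $Z$ and so assume $Z=\emptyset$. Once a minimizer $x$ is known, multipliers for the original problem are obtained by one oracle call with cost $c+qx$. Set

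$$C=2(n+1)^2,\qquad K=C^{15},\qquad\Gamma=nK^4.$$

Section 3 constructs two subroutines. The first, $\mathrm{Correct}(\tilde x,\mu)$, returns a complementary point with gap at most $\mu$ or reports failure. It succeeds whenever $\|\tilde x-x^*\|_q^2\le4\mu$. By (6), $\mathrm{Correct}(x,g(z)/2)$ always succeeds.

The second takes a complementary point with gap $g>0$ and computes numbers $\xi_j$ such that

$$X_j(g)^2\le\xi_j\le KX_j(g)^2\qquad(j\notin U).\tag{7}$$

The quotient $g/\xi_j$ plays the role of the diagonal entry $s_j/x_j$ in the Newton system of an IPA. Given an earlier pair $(g_0,\xi^0)$ and the current pair $(g,\xi)$, we extrapolate this quotient:

$$r_j=\frac{(g/\xi_j)^2}{g_0/\xi_j^0}\quad(j\notin U),\qquad r_j=0\quad(j\in U).$$

The predictor is

$$\tilde x\in\arg\min\{f(x')+\tfrac12\|x'\|_r^2:Ax'=b\}.\tag{8}$$

It is found from the linear system $A\tilde x=b$, $c+(q+r)\tilde x=A^{\mathrm T}\tilde y$. It need not be nonnegative.

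> **Algorithm 1.** The PC algorithm for $\omega=0$
>
> Set $z:=z^\circ$. Stop as soon as $g(z)=0$. Repeat the following *round*.
>
> 1. (Anchor) Set $g_0:=g(z)$ and compute $\xi^0$ satisfying (7) at $g_0$.
> 2. (Short steps) While $g(z)>g_0/(2\Gamma)$, set $z:=\mathrm{Correct}(x,g(z)/2)$.
> 3. (Predictor step) Set $g:=g(z)$, compute $\xi$ satisfying (7), and compute $\tilde x$ from (8).
> 4. (Corrector step) Call $\mathrm{Correct}(\tilde x,\Gamma g^2/g_0)$. If it succeeds, replace $z$ by its output and go to Step 3. Otherwise end the round.

## 3. Analysis of the PC algorithm

### 3.1. Some technical results

Let $a\in\mathbb R^p$ list the nonzero entries of $A,b,c,q$. A real number is *$D$-simple* if it equals $P(a)/S(a)$ with $S(a)\ne0$, where $P$ and $S$ are integer polynomials of degree at most $D$ whose coefficient vectors have $\ell_1$-norm at most $2^D$. We say *simple* when $D$ is bounded by a fixed polynomial in $n$.

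Quotients of simple numbers are simple. So are sums and products of polynomially many simple numbers, and determinants of polynomial order with simple entries. This follows by clearing all denominators. Each such construction enlarges the polynomial bound on $D$, so we will nest them only to a bounded depth. For rational data, simple numbers have polynomial encoding length.

A *basic point* of a system of linear constraints is a feasible point that is the unique solution of a square system formed from active constraints and equations setting variables to zero. If the system has polynomial size and simple coefficients, its basic points are simple by Cramer's rule.

**Lemma 3.1.** *Let $v$ satisfy a system of linear constraints that includes $\ell_1\ge0,\dots,\ell_k\ge0$. A basic point $v'$ with $\ell_i(v')\le k\ell_i(v)$ for all $i$ can be found in strongly polynomial time.*

*Proof.* Let $\phi=\sum_i\ell_i/\ell_i(v)$, where the sum is over indices with $\ell_i(v)>0$. Then $\phi(v)\le k$, and $\phi\ge0$ on the feasible set.

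Suppose that some direction $h$ keeps all active constraints active and changes the value of another constraint. Take $h$ from a kernel basis given by Cramer's rule. Since $\phi$ is bounded below, one of $\pm h$ does not increase $\phi$ and eventually makes a new constraint active. Move to that point. The rank of the active constraints increases.

When no such direction remains, every constraint is constant on the solution set of the active equations. Return a basic solution of these equations. Constraints active at $v$ are still active and $\phi(v')\le k$, which gives the bounds. Each move is an affine map with coefficients computed from the constraints alone, so encoding lengths stay polynomial. $\square$

Given a complementary point, fix for each $j$ one of the equations $x_j=0$, $s_j=0$ that it satisfies, and fix the sign of $x_j-w_j$. Then (3) becomes a linear system whose coefficients are input data. We apply Lemma 3.1 to the forms $|x_j-w_j|$ and call this *rounding*. It produces a complementary point whose gap is at most $n^2$ times the old gap. The result is simple, with a bound on $D$ that does not depend on the point we started from. We take $z^\circ$ and $z^*$ to be rounded.

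A *squaring chain* is a sequence $\alpha_1,\dots,\alpha_\ell$ with $\alpha_1\ge2$ and $\alpha_{i+1}\ge\alpha_i^2$ for all $i$. The next lemma is the reason that our bounds do not depend on the data.

**Lemma 3.2.** *Let $k$ be the least integer with $2^k>3((p+2)D)^{p+1}$. For every $a\in\mathbb R^p$, a squaring chain of $D$-simple numbers has length at most $(p+1)k$.*

*Proof.* Suppose that a longer chain exists. Put $E=2^k$ and $\theta_i=\alpha_{1+(i-1)k}$ for $1\le i\le p+2$. Then $\theta_1\ge2$ and $\theta_{i+1}\ge\theta_i^E$. By induction,

$$\theta_i/(\theta_1\cdots\theta_{i-1})^{E-1}\ge2.$$

Order the $E^{p+2}$ products $\prod_i\theta_i^{e_i}$, where $0\le e_i<E$, by the integer $\sum_ie_iE^{i-1}$. Each is at least twice its predecessor. Hence their $2^{E^{p+2}}$ subset sums are distinct.

Write $\theta_i=P_i(a)/S_i(a)$ and put $B=(p+2)ED$. After multiplication by $\prod_iS_i(a)^{E-1}$, the subset sums are the values at $a$ of subset sums of the polynomials

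$$\prod_iP_i^{e_i}S_i^{E-1-e_i}.$$

There are at most $2^B$ of these polynomials. Each has degree less than $B$ and coefficient norm at most $2^B$. A subset sum is therefore specified by $B^p$ integers of absolute value at most $4^B$. So there are at most $2^{3B^{p+1}}$ different sums.

It follows that $E^{p+2}\le3B^{p+1}$, that is, $E\le3((p+2)D)^{p+1}$. This contradicts the choice of $k$. $\square$

We write $\Lambda=O(p^2\log n)$ for the resulting bound on squaring chains of simple numbers.

Both subroutines need LO problems with parameters of order $\sqrt{g/q_j}$. Square roots are not among our operations, and the following lemma avoids them.

Let $I=\{0\}\cup R$. A *cone family* is a family of polyhedral cones in variables $(t,\zeta)$, with $t\in\mathbb R_+^I$, each described by a system of polynomial size with simple coefficients. It comes with a routine that, given $t>0$ with $t_0=1$, uses one oracle call to find a cone $\mathcal K$ of the family and a point $(t,\zeta)\in\mathcal K$.

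**Lemma 3.3.** *Consider a cone family and a positive vector $\eta\in\mathbb R^I$ with $\eta_0=1$, whose squared entries are given and simple. With $O(n^2\Lambda^2)$ oracle calls and polynomially many arithmetic operations, we can find a cone $\mathcal K$ of the family and simple points $(\tau^i,\zeta^i)\in\mathcal K$ such that*

$$\tau^i_i=1,\qquad\tau_k^i\le2(n+1)\eta_k/\eta_i\qquad(i,k\in I).\tag{9}$$

*For $T=\sum_i\eta_i\tau_0^i$, the point $(\bar t,\bar\zeta)=T^{-1}\sum_i\eta_i(\tau^i,\zeta^i)$ then lies in $\mathcal K$, and*

$$1\le T\le C,\qquad\bar t_0=1,\qquad\eta/C\le\bar t\le C\eta.\tag{10}$$

*Proof.* For each ordered pair $(i,k)$ of distinct indices, write $\theta=\eta_k/\eta_i$. We maintain simple numbers $\gamma_0\ge\gamma\ge2\theta$ for this pair, both initially equal to $1+\theta^2$. Comparisons with $\theta$ are made by squaring. One pass consists of the following steps.

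1. For every pair, reset $\gamma_0:=\gamma$ if $\gamma^2<2\gamma_0\theta$. Then put $\beta_{ik}=\gamma^2/(2\gamma_0)$. In either case $\beta_{ik}\ge\theta$.
2. Let $t_k$ be the least product of the numbers $\beta$ along a directed path from $0$ to $k$. Every cycle has product at least $1$, so the Bellman–Ford method computes $t$. We have $t_0=1$ and $t_k\le\beta_{ik}t_i$.
3. Find $(t,\zeta)\in\mathcal K$. For each $i$, apply Lemma 3.1 to $(t,\zeta)/t_i$ in the section of $\mathcal K$ where the $i$th parameter equals $1$. This gives a basic point $(\tau^i,\zeta^i)$ with $\tau_k^i\le(n+1)\beta_{ik}$ for $k\neq i$.
4. Stop if (9) holds. Otherwise choose a violating pair and update $\gamma:=\tau_k^i/(n+1)$.

The new $\gamma$ lies in $(2\theta,\beta_{ik}]$. It is simple, with a bound independent of earlier passes, because the coefficients of the cones do not depend on $t$.

Fix a pair. An update replaces $\gamma_0/\gamma$ by at least twice its square. By Lemma 3.2, at most $\Lambda$ updates occur with the same $\gamma_0$.

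A reset can occur only after an update, so at a reset $\gamma_0\ge2\gamma\ge4\theta$. The reset condition says that $(\gamma/(2\theta))^2<\gamma_0/(2\theta)$. Thus the simple numbers $\gamma_0^2/(4\theta^2)$, taken just before the resets and listed in reverse order, form a squaring chain. There are at most $\Lambda$ resets, and hence $O(n^2\Lambda^2)$ passes in total.

Finally, (9) gives $\eta_k\le\sum_i\eta_i\tau_k^i\le C\eta_k$ for all $k\in I$. This implies (10). $\square$

The point $(\bar t,\bar\zeta)$ is used only in proofs and is never computed.

### 3.2. The corrector step

**Lemma 3.4.** *Let $\tilde x$ and $\mu>0$ be simple. There is a procedure $\mathrm{Correct}(\tilde x,\mu)$, using $O(n^2\Lambda^2)$ oracle calls and polynomially many operations, that returns a rounded complementary point with gap at most $\mu$ or reports failure. It succeeds if $\|\tilde x-x^*\|_q^2\le4\mu$.*

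*Proof.* Put $N=3C^3+1$. For $j\in R$ and $t_j>0$, define grid points

$$a_{j,k}=\tilde x_j+kt_j\quad(|k|\le N),\qquad a_{j,\pm(N+1)}=\tilde x_j\pm\bigl((N+1)t_j+|w_j^\circ-\tilde x_j|\bigr).$$

Let $\psi_j(u)=\max_k(a_{j,k}u-a_{j,k}^2/2)$, and consider the oracle problem

$$\min\Bigl\{c^{\mathrm T}x+\sum_{j\in R}q_j\psi_j(x_j):x\in\mathcal P\Bigr\}.\tag{11}$$

The number $w_j^\circ$ lies between the extreme slopes of $\psi_j$. Hence the objective is at least $(s^\circ)^{\mathrm T}x$ plus a constant, and (11) is solvable. Its optimality conditions give a complementary point with $w_j\in\partial\psi_j(x_j)$ for $j\in R$.

The maximum defining $\psi_j(u)$ is attained at the grid points nearest to $u$. So $(x_j,w_j)$ lies on a piece of one of the forms

$$w_j=a_{j,k},\qquad\tfrac12(a_{j,k-1}+a_{j,k})\le x_j\le\tfrac12(a_{j,k}+a_{j,k+1}),$$

$$x_j=\tfrac12(a_{j,k}+a_{j,k+1}),\qquad a_{j,k}\le w_j\le a_{j,k+1},$$

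where bounds involving nonexistent grid points are omitted. Call a piece *inner* if its description does not involve $a_{j,\pm(N+1)}$. On an inner piece, $|x_j-w_j|\le t_j/2$. On any other piece, $x_j$ and $w_j$ lie on the same side of $\tilde x_j$, at distance at least $(N-1)t_j$ from it.

Fix a piece for each $j\in R$, and fix one of $x_j=0$, $s_j=0$ for each $j$. Together with the linear conditions in (3), these constraints are linear in $(t,z)$. Multiplying their constant terms by $t_0$ gives a cone family, whose routine solves (11).

Apply Lemma 3.3 with $q_j\eta_j^2=\mu/C^4$. Since $\tau_0^0=1$, the point $\zeta^0$ is complementary. Round it. Return the result if its gap is at most $\mu$, and report failure otherwise.

Now assume $\|\tilde x-x^*\|_q^2\le4\mu$, so that $|\tilde x_j-x_j^*|\le2C^2\eta_j$ for $j\in R$. We claim that all pieces of the returned cone are inner. Apply (6) to the complementary point $\bar\zeta$, whose components we denote by $x,w$. By (10), an index on an inner piece contributes

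$$q_j(x_j-x_j^*)(w_j-x_j^*)\ge-\tfrac14q_j(x_j-w_j)^2\ge-\frac{\mu}{16C^2}.$$

On any other piece we use $(N-1)\bar t_j\ge3C^2\eta_j$. The two differences $x_j-x_j^*$ and $w_j-x_j^*$ then have the same sign and absolute value at least $C^2\eta_j$, so the index contributes at least $\mu$. One such index would make the sum in (6) positive. This proves the claim.

By (9), the point $\zeta^0$ therefore has $|x_j-w_j|\le\tau_j^0/2\le(n+1)\eta_j$. After rounding, its gap is at most $n^3(n+1)^2\mu/(2C^4)\le\mu$. $\square$

### 3.3. The predictor step

We first compute the estimates (7).

**Lemma 3.5.** *Given a rounded complementary point $z$ with gap $g>0$, simple numbers satisfying (7) can be found with $O(n^3\Lambda^2)$ oracle calls and polynomially many operations.*

*Proof.* Fix $j\notin U$ and consider the oracle problem

$$\max\{x'_j:x'\in\mathcal P,\ \ s_ix_i'\le2g\ \ (1\le i\le n),\ \ |x_i'-x_i|\le t_i\ \ (i\in R)\}.\tag{12}$$

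The point $x$ is feasible. Every recession direction satisfies $qh=0$ and $c^{\mathrm T}h=s^{\mathrm T}h=0$, and hence $h_j=0$. So (12) is solvable for every $t>0$.

Impose as equations the constraints that are active at the computed optimum, and multiply all constant terms by $t_0$. This defines a cone family in the variables $(t,x')$. Every point of such a cone with $t_0=1$ is optimal for its own parameter $t$, because the same multipliers certify optimality.

Apply Lemma 3.3 with $q_i\eta_i^2=C^3g$. Then $V=\bar\zeta_j$ is the value of (12) at $\bar t$, and

$$8g\le Cg\le q_i\bar t_i^2\le C^5g\qquad(i\in R).$$

If $x'\in\mathcal L(g)$, Lemma 2.1 gives $s^{\mathrm T}x'\le2g$ and $\|x'-x\|_q^2\le8g$. So $x'$ is feasible in (12) at $\bar t$. Conversely, every point feasible at $\bar t$ satisfies

$$f(x')-f^*\le s^{\mathrm T}x'+\|x'-x\|_q^2+\|x-w\|_q^2\le(2n+nC^5+2)g\le C^6g.$$

Lemma 2.2 now gives $X_j(g)\le V\le C^6X_j(g)$. Put

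$$\xi_j=(n+1)\sum_{i\in I}\eta_i^2(\zeta_j^i)^2.$$

The terms of $TV=\sum_i\eta_i\zeta_j^i$ are nonnegative, so $(TV)^2\le\xi_j\le(n+1)(TV)^2$. Since $1\le T\le C$, (7) follows. $\square$

Let $J=\{j\notin U:x_j^*+s_j^*>0\}$. For $j\in J$, define the potential

$$H_j(g)=\begin{cases}\bigl(X_j(g)/x_j^*\bigr)^2,&x_j^*>0,\\[2pt] \bigl(g/(s_j^*X_j(g))\bigr)^2,&s_j^*>0.\end{cases}$$

By Lemma 2.2, $H_j\ge1$ and $H_j$ is nondecreasing. The next lemma shows that the predictor is accurate unless some potential has dropped sharply since the anchor.

**Lemma 3.6.** *Problem (8) has a minimizer, and every minimizer satisfies*

$$\|\tilde x-x^*\|_q^2\le K^2\,\frac{g^2}{g_0}\sum_{j\in J}\frac{H_j(g_0)}{H_j(g)^2}.\tag{13}$$

*Consequently, if Step 4 of Algorithm 1 fails, then*

$$H_j(g_0)>K^2H_j(g)^2\quad\text{for some }j\in J.\tag{14}$$

*Proof.* By (4), on $\{x':Ax'=b\}$ the objective of (8) equals

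$$f^*+\tfrac12\|x'-x^*\|_q^2+\sum_j\bigl(s_j^*x_j'+\tfrac12r_j(x_j')^2\bigr).$$

The terms with $j\in U$ vanish. Each other term is at least $-(s_j^*)^2/(2r_j)$. So this convex quadratic is bounded below and attains its minimum. Comparing its values at $\tilde x$ and $x^*$ gives

$$\|\tilde x-x^*\|_q^2\le\sum_{j\in J}\Bigl(r_j(x_j^*)^2+\frac{(s_j^*)^2}{r_j}\Bigr).$$

Write $\bar g=g^2/g_0$, so that $r_j=\bar g\,\xi_j^0/\xi_j^2$. If $x_j^*>0$, then (7) gives

$$r_j(x_j^*)^2\le K\bar g\,\frac{X_j(g_0)^2(x_j^*)^2}{X_j(g)^4}=K\bar g\,\frac{H_j(g_0)}{H_j(g)^2}.$$

If $s_j^*>0$, it gives

$$\frac{(s_j^*)^2}{r_j}\le K^2\,\frac{(s_j^*)^2X_j(g)^4}{\bar g\,X_j(g_0)^2}=K^2\bar g\,\frac{H_j(g_0)}{H_j(g)^2}.$$

Exactly one case applies to each $j\in J$, which proves (13). If (14) is false, then $\|\tilde x-x^*\|_q^2\le nK^4\bar g=\Gamma\bar g$, and the corrector succeeds by Lemma 3.4. $\square$

### 3.4. Iteration bound for the PC algorithm

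**Theorem 3.7.** *Let $\omega=0$, and let $A,b,c$ and $q\ge0$ be arbitrary real data with $p$ nonzero entries. One can decide whether (1) is solvable, and find an exact solution if it is, with $O(n^4\Lambda^4)$ calls to the LO oracle for $A$ and polynomially many further arithmetic operations and comparisons. Here $\Lambda=O(p^2\log n)$. If the oracle is strongly polynomial, so is the whole algorithm.*

*Proof.* Solvability is decided in Sections 2.1 and 2.2. Run Algorithm 1, choosing $\tilde x$ from a basic solution of its linear system.

Every iterate is rounded. The vectors $\xi^0,\xi,\tilde x$ and the coefficients of the cone families are obtained from at most three rounded points by constructions of bounded depth. Hence one polynomial bound on $D$ holds throughout the run, and Lemma 3.2 applies with a single $\Lambda$.

*Length of a round.* Step 2 takes $O(\log n)$ corrector steps. Unless the algorithm stops, it ends with $\rho=g_0/(\Gamma g)\ge2$. A successful Step 4 gives a gap $g'\le\Gamma g^2/g_0$. If $g'>0$, then

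$$\frac{g_0}{\Gamma g'}\ge\rho^2.$$

Thus the values of $\rho$ in one round form a squaring chain of simple numbers. In particular the gaps decrease, and a round has at most $\Lambda$ predictor steps.

*Number of rounds.* Charge each round that ends in failure to an index $j$ satisfying (14). Associate with that round the simple number

$$\widehat H=\begin{cases}\xi_j^0/(x_j^*)^2,&x_j^*>0,\\[2pt] Kg_0^2/\bigl(\xi_j^0(s_j^*)^2\bigr),&s_j^*>0.\end{cases}$$

By (7), $H_j(g_0)\le\widehat H\le KH_j(g_0)$. By (14), $\widehat H>2$.

Suppose that a later round is also charged to $j$. Let $g_0'$ be its anchor and $\widehat H'$ its associated number. If $g$ is the final gap of the earlier round, then $g_0'\le g$, and so

$$\widehat H\ge H_j(g_0)>K^2H_j(g)^2\ge K^2H_j(g_0')^2\ge(\widehat H')^2.$$

In reverse order, the numbers charged to $j$ form a squaring chain. Therefore there are at most $n\Lambda+1$ rounds.

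The algorithm thus reaches gap zero after $O(n\Lambda^2)$ steps. Lemmas 3.4 and 3.5 give the bounds on calls and operations. On rational input, the oracle receives only simple numbers, and its outputs are replaced by basic points before they are carried forward. So all encoding lengths are polynomial. $\square$

## 4. Arbitrary weights and network problems

For nonzero weights, solutions are in general irrational. In Sections 4.1 and 4.2 we count operations on real numbers and allow square roots. We no longer assume $Z=\emptyset$.

### 4.1. The Newton step

For a weight vector $\omega\neq0$ with support $W$, put

$$F_\omega(x)=f(x)-\sum_{j\in W}\omega_j\log x_j,$$

with domain $\{x\in\mathcal P:x_j>0\text{ for }j\in W\}$. System (1) is the optimality system of $F_\omega$. We use the elementary inequality

$$u^2/3\le u-\log(1+u)\le u^2\qquad(|u|\le1/2).\tag{15}$$

**Lemma 4.1.** *Suppose that $\mathcal P\ne\emptyset$ and (2) is bounded. Then (1) is solvable if and only if $W\cap(Z\cup U)=\emptyset$.*

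*Proof.* A solution has $x_j,s_j>0$ for $j\in W$. It also has $s^{\mathrm T}h=0$ for every direction $h$ in the definition of $U$. This proves necessity.

Conversely, the domain of $F_\omega$ is nonempty, and Lemma 2.2 gives $x_j\le X_j(1)\max\{1,f(x)-f^*\}$ for $j\in W$. On a level set of $F_\omega$, it follows that $f$ is bounded and that these coordinates are bounded above and away from zero. By (4), $x_R$ and $c^{\mathrm T}x$ are bounded there too. The function $F_\omega$ depends only on $(x_R,x_W,c^{\mathrm T}x)$, and this linear image of $\mathcal P$ is closed. So the minimum is attained. $\square$

Given $x$ in the domain, let $\hat x$ minimize

$$f(x')+\sum_{j\in W}\omega_j\bigl(\tfrac12u_j^2-u_j\bigr),\qquad u_j=x_j'/x_j-1,\tag{16}$$

over $x'\in\mathcal P$. This separable convex quadratic is bounded below, so Theorem 3.7 solves (16) exactly. Let $\hat y$ be its multiplier, and define

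$$\hat s=c+q\hat x-A^{\mathrm T}\hat y,\qquad d_j=\frac{\hat x_j}{x_j}-1\quad(j\in W),\qquad\underline\omega=\min_{j\in W}\omega_j,\qquad\lambda^2=\frac1{\underline\omega}\sum_{j\in W}\omega_jd_j^2.$$

Note that $|d_j|\le\lambda$. The following estimates are of the standard proximal Newton type [18].

**Lemma 4.2.** *If $\lambda\ge1/2$, the step from $x$ to $x+\alpha(\hat x-x)$ with $\alpha=1/(2+2\lambda)$ decreases $F_\omega$ by at least $\underline\omega/24$.*

*If $\lambda<1$, then $(\hat x,\hat y,\hat s)$ is feasible and $(1-\lambda^2)\omega\le\hat x\hat s\le\omega$. Moreover, the quantity $\lambda^+$ computed at $\hat x$ satisfies $\lambda^+\le\lambda^2$.*

*Proof.* The optimality conditions of (16) give a vector $\sigma\ge0$ with $\sigma\hat x=0$ and

$$\hat s_j=\sigma_j+\omega_j(1-d_j)/x_j\quad(j\in W),\qquad\hat s_j=\sigma_j\quad(j\notin W).\tag{17}$$

By convexity,

$$f(\hat x)-f(x)\le\hat s^{\mathrm T}(\hat x-x)\le\sum_{j\in W}\omega_jd_j-\underline\omega\lambda^2.$$

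Since $|\alpha d_j|\le1/2$, convexity and (15) show that $F_\omega$ decreases by at least

$$\alpha(1-\alpha)\underline\omega\lambda^2\ge\frac{\underline\omega\lambda^2}{4+4\lambda}.$$

For $\lambda\ge1/2$ this is at least $\underline\omega/24$.

If $\lambda<1$, then (17) gives $\hat s\ge0$. It also gives $\hat x_j\hat s_j=\omega_j(1-d_j^2)$ on $W$ and $\hat x_j\hat s_j=0$ elsewhere.

Mark the quantities of the next step with $+$. We have

$$(\hat x^+-\hat x)^{\mathrm T}(\hat s^+-\hat s)=\|\hat x^+-\hat x\|_q^2\ge0,\qquad(\hat x^+-\hat x)^{\mathrm T}(\sigma^+-\sigma)\le0.$$

Subtracting and using (17) gives $\sum_{j\in W}\omega_jd_j^+(d_j^2-d_j^+)\ge0$. The Cauchy–Schwarz inequality then yields $(\lambda^+)^2\le\lambda^+\lambda^2$. $\square$

### 4.2. Iteration bound for arbitrary weights

We insert the weights in decreasing order. Every feasible triple is an exact solution for its own product $xs$. We use that product as the target for the weights already inserted, and this removes all dependence on the ratios of the weights.

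**Lemma 4.3.** *Let $(x,y,s)$ be feasible and put $\omega'=xs$. Let $i\notin Z\cup U$ satisfy $\omega_i'=0$. Let $\nu>0$, and suppose that all positive entries of $\omega'$ are at least $\nu/2$. Let $\hat\omega$ be $\omega'$ with its $i$th entry replaced by $\nu$. One oracle call finds $\bar x$ with*

$$F_{\hat\omega}(\bar x)-\inf F_{\hat\omega}\le(n+3)\nu.$$

*Proof.* Let $W'$ be the support of $\omega'$, and write $u_j=x_j'/x_j-1$ for $j\in W'$. Put $\Phi(x')=F_{\omega'}(x')-F_{\omega'}(x)$, with $F_0=f$. Then

$$\Phi(x')=\tfrac12\|x'-x\|_q^2+\sum_{j\notin W'}s_jx_j'+\sum_{j\in W'}\omega_j'\bigl(u_j-\log(1+u_j)\bigr),$$

and all terms are nonnegative. Set $\delta=\nu/24$. Let $\mathcal B$ consist of the points $x'\in\mathcal P$ with

$$q_j(x_j'-x_j)^2\le2\delta\quad(j\in R),\qquad s_jx_j'\le\delta\quad(j\notin W'),\qquad\omega_j'u_j^2\le3\delta\quad(j\in W').$$

These are bounds on single variables. Since $\omega_j'\ge12\delta$ on $W'$, each of the conditions $\Phi(x')\le\delta$ and $x'\in\mathcal B$ forces $|u_j|\le1/2$. Hence (15) gives

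$$\{\Phi\le\delta\}\subseteq\mathcal B\subseteq\{\Phi\le4n\delta\}.$$

Let $\bar x$ maximize $x_i'$ over $\mathcal B$. The maximum is finite because $i\notin U$.

Take any $x'$ in the domain of $F_{\hat\omega}$, which is nonempty because $i\notin Z$. Write $\Phi(x')=\theta\delta$. By convexity, $x+(x'-x)/\max\{1,\theta\}$ lies in $\mathcal B$. Thus $x_i'\le\max\{1,\theta\}\bar x_i$, and in particular $\bar x_i>0$. Therefore

$$F_{\hat\omega}(\bar x)-F_{\hat\omega}(x')\le4n\delta+\nu\bigl(\log\max\{1,\theta\}-\theta/24\bigr)\le(n+3)\nu.\qquad\square$$

**Theorem 4.4.** *Let $\omega\ge0$ and $0<\varepsilon\le1/2$. In the real-number model with square roots, one can decide whether (1) is solvable and, if it is, find a feasible triple with*

$$(1-\varepsilon)\omega\le xs\le\omega.$$

*This takes $\operatorname{poly}(n)\log\log(4/\varepsilon)$ operations and calls to the LO oracle for $A$. The bound is independent of the values of $A,b,c,q$ and $\omega$.*

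*Proof.* Solvability is decided by Section 2.1 and Lemma 4.1. Number the coordinates so that the positive weights are $\omega_1\ge\dots\ge\omega_k$. After stage $i$ we will have a feasible triple with

$$(1-\varepsilon/n)^i\omega_j\le x_js_j\le\omega_j\quad(j\le i),\qquad x_js_j=0\quad(j>i).\tag{18}$$

Theorem 3.7 provides stage $0$.

At the start of stage $i\geq1$, all positive entries of $xs$ are at least $(1-\varepsilon)\omega_i\ge\omega_i/2$. Apply Lemma 4.3 with $\nu=\omega_i$, and run Newton steps for $F_{\hat\omega}$ from $\bar x$.

While $\lambda\ge1/2$, take the damped step of Lemma 4.2. Each such step decreases the objective by at least $\omega_i/48$, so there are at most $48(n+3)$ of them. Then take full steps until $\lambda^2\le\varepsilon/n$. This needs $O(\log\log(4n/\varepsilon))$ steps. By Lemma 4.2, the last triple $(\hat x,\hat y,\hat s)$ satisfies (18).

Since $(1-\varepsilon/n)^k\ge1-\varepsilon$, stage $k$ gives the required triple. In total we apply Theorem 3.7 to $O(n^2+n\log\log(4/\varepsilon))$ quadratic programs, all with constraint matrix $A$. $\square$

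### 4.3. Problems with two nonzeros per column

We use the following theorem of Dadush, Koh, Natura, Olver and Végh [6]; see also [7, Theorems 1.1 and 1.7]. For standard-form LO problems with at most two nonzero entries per column, a deterministic algorithm finds primal and dual optimal solutions, or detects primal or dual infeasibility. It uses polynomially many arithmetic operations on real data, and it is strongly polynomial on rational data.

**Corollary 4.5.** *Suppose that $A$ has at most two nonzero entries per column.*

1. *For $\omega=0$, problem (1) is solvable in strongly polynomial time. In particular, so is the capacitated minimum-cost generalized flow problem with separable convex quadratic costs and arbitrary positive gains.*
2. *For arbitrary $\omega\ge0$, the conclusion of Theorem 4.4 holds with a total of $\operatorname{poly}(n)\log\log(4/\varepsilon)$ real arithmetic operations, comparisons and square roots, without an oracle.*

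*Proof.* Copying or negating columns and shifting variables preserve the hypothesis. Consider an upper bound $x_j\le u_j$. Add the row $x_j+x_j'=u_j$ with $x_j'\ge0$. If $x_j$ occurs in two old rows, replace it by $u_j-x_j'$ in one of them. Both columns then have at most two nonzeros.

Thus the cited algorithm implements the LO oracle for $A$. The same transformation puts capacitated generalized flows in the form (1). Apply Theorems 3.7 and 4.4. $\square$

Part 2 applies to the generalized flow formulations of the Fisher and perfect price discrimination markets [19]. There the weights are the budgets, so the output is an exact equilibrium for budgets changed by a relative amount at most $\varepsilon$. The bound still holds if linear or convex quadratic costs are added on the arcs. Taking Tardos's algorithm [17] as the oracle in Theorem 3.7 also gives a Tardos-type theorem for separable convex quadratic programs, as obtained earlier in [5].

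## 5. Conclusions

We have reduced separable monotone WLCPs to LO over copies of their own constraint columns, with bounds that do not depend on the numerical data. For zero weights the reduction is exact and strongly polynomial, and it gives a strongly polynomial algorithm for separable convex quadratic generalized flows. For arbitrary weights it achieves relative accuracy $\varepsilon$ with $\operatorname{poly}(n)\log\log(4/\varepsilon)$ oracle calls and real operations, including square roots.

The exponents are large, and we make no claim of practical efficiency. We have not bounded encoding lengths for nonzero weights. It remains to find reductions that preserve the constraint structure when $Q$ is not diagonal, or for nonmonotone $P_*(\kappa)$-problems.
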